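# Proper Agnostic Learning of Linear Dynamical Systems within a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a linear dynamical system with few states is a basic task in sequence modeling. Under white inputs and squared loss, it is the classical non-convex problem of $H_2$-optimal model reduction. We give a deterministic polynomial-time algorithm that takes any stable single-input single-output system and any order $r$, and returns a stable system with at most $r$ states whose error is within an absolute constant of the optimum. The factor does not depend on the order, the poles or the conditioning. The method turns a vector of frequency weights into a matrix whose large singular values count the removable states. It yields a constant-factor proper agnostic learner for such systems.

## 1 Introduction

Linear dynamical systems are a standard model in time series analysis and control, and they are now also used to compress the long convolutions of neural sequence models (Massaroli et al., 2023). A system with $r$ states maps inputs to outputs by $x_{t+1}=Ax_t+bu_t$ and $y_t=c^\top x_t$. Its transfer function is $g(z)=c^\top(zI-A)^{-1}b$. Under white inputs, the mean squared difference between the outputs of two systems is the squared $L^2$ distance between their transfer functions on the unit circle. Finding the closest $r$-state system to a given one has been studied since Meier and Luenberger (1967). Practical methods seek a local optimum; see for example Gugercin et al. (2008) and Hokanson and Magruder (2018). Methods that find the global optimum solve polynomial systems at a cost that is exponential in the order (Hanzon et al., 2007; Agudelo et al., 2021).

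Learning theory has dealt with this non-convexity in two ways. One is to assume that a low-order system generates the data and satisfies further conditions (Hardt et al., 2018; Oymak and Ozay, 2019; Bakshi et al., 2023). The other is to learn improperly, with a predictor from a larger class (Hazan et al., 2018; Rashidinejad et al., 2020). Truncation by Hankel singular values does return exactly $r$ states (Glover, 1984; Sarkar et al., 2021), but its guarantees are not relative to the best squared loss. For the related class of sums of $r$ undamped exponentials, the recent proper learner of Cai et al. (2026) takes time $\tilde O(r)^{O(r)}$. To our knowledge, the following question has remained open: *can a system with $r$ states whose error is within a constant factor of the best be found in polynomial time?*

In this paper we show that it can. Two examples explain why the usual spectral method does not suffice.

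**Example 1 (A slow mode).** Let $f=1/z+4(1-\lambda^2)/(z-\lambda)$ with $\lambda$ slightly below $1$. The one-state system $1/z$ has error $4\sqrt{1-\lambda^2}$. The Hankel operator of $c/(z-\mu)$ has rank one and norm $|c|/(1-|\mu|^2)$. So the two Hankel singular values of $f$ are at least $3$ and at most $1$, and the optimal Hankel-norm approximant with one state has Hankel norm at least $2$. No one-state system within distance $1/5$ of $1/z$ has such a norm. The approximation ratio of that method is therefore unbounded as $\lambda\to1$.

**Example 2 (A pure delay).** All $n$ Hankel singular values of $f=z^{-n}$ equal $1$. The optimal Hankel-norm approximant with $n-1$ states is thus zero, with error $1$. Now take the vector $(2/n,\dots,2/n)\in\mathbb R^n$, which has length $2/\sqrt n$, and arrange it as a lower triangular Toeplitz matrix. This matrix has a singular value above $1$. By Proposition 1 below, one state can then be removed with error at most $4/\sqrt n$.

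The second example reflects a general fact. Removing $t$ states is equivalent to finding a short vector whose matricization has $t$ large singular values. Our algorithm works with this formulation.

**Organization:** §2 states the problem and the algorithm. §3 gives the guarantees, and §4 discusses their limits. Appendix A completes the proof of the main theorem.

**Notation:** $\mathbb D$ is the open unit disc. Integrals are over the unit circle with normalized measure, and $\|\cdot\|$ is the $L^2$ norm or the operator norm. $H^2$ and $H^\infty$ are the Hardy spaces of $\mathbb D$, and $P_-$ projects onto $H^2_-=L^2\ominus H^2$. The Hankel operator $\Gamma_\varphi:H^2\to H^2_-$ is $\Gamma_\varphi x=P_-(\varphi x)$. Singular values $\sigma_1,\sigma_2,\dots$ are in decreasing order. For $a\in\mathbb D$, put
$$b_a=\frac{z-a}{1-\bar az},\qquad k_a=\frac{\sqrt{1-|a|^2}}{1-\bar az}.$$
Then $|b_a|=1$ on the circle and $\|k_a\|=1$.

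A *system* is a rational function $g=\sum_{j\ge1}g_jz^{-j}$ with all poles in $\mathbb D$. Its degree is its number of poles with multiplicity, which is also its minimal number of states. $\mathcal S_r$ is the set of systems of degree at most $r$. We write $B_g$ for the product of $b_\lambda$ over the poles $\lambda$ of $g$, and $\gamma(g)$ for the least value of $1-|\lambda|$, with $\gamma(0)=1$. A *symbol* is a rational function with no poles in the closed disc.

**Definition 1.1 (Model space).** Let $f$ be a system with poles $\lambda_1,\dots,\lambda_n$. Its model space is
$$K=H^2\ominus B_fH^2=\Big\{q\Big/\prod_i(1-\bar\lambda_iz):\ q\text{ a polynomial of degree}<n\Big\}.$$
Let $P$ project $L^2$ onto $K$. For a symbol $o$, define $T_o:K\to K$ by $T_ox=P(ox)$.

Since $B_fH^2$ is invariant under multiplication by symbols, $P(oy)=T_oPy$ for all $y\in H^2$. Likewise $T_{oo'}=T_oT_{o'}$ and $T_o=T_{Po}$. The contraction $T_z$ has eigenvalues $\lambda_i$, so $T_o$ has eigenvalues $o(\lambda_i)$. The symbol $p=B_ff$ vanishes at no $\lambda_i$, so $T_p$ is invertible. The functions $k_{\lambda_i}\prod_{j<i}b_{\lambda_j}$ form an orthonormal basis of $K$, and Cauchy–Schwarz gives
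$$\|x\|_\infty^2\le \frac{2n}{\gamma(f)}\|x\|^2\qquad(x\in K).\tag{1}$$

**Definition 1.2 (Matricization).** The matricization of a symbol $o$ with respect to $f$ is the $n\times n$ matrix $M(o)=T_p^{-1}T_o$. It is linear in $o$.

For $f=z^{-n}$, this is the Toeplitz arrangement of Example 2.

## 2 Proper Learning as Order Reduction

We describe the learning problem in §2.1 and the algorithm in §2.2.

### 2.1 The Learning Model and the Reduction Problem

Let $u_1,u_2,\dots$ be the inputs one, two, and more steps in the past. We assume that they are real and white, meaning $\mathbb E\,u_iu_j=\mathbf 1_{i=j}$. The label $y$ is an arbitrary real random variable with finite variance. A real system $g$ has risk $L(g)=\mathbb E(y-\sum_jg_ju_j)^2$. Put $f_j=\mathbb E\,yu_j$ and $f=\sum_jf_jz^{-j}\in H^2_-$. By orthogonality,
$$L(g)=L_\infty+\|f-g\|^2,$$
where $L_\infty$ is the risk of the best linear filter. Proper learning with $r$ states is therefore the problem
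$$\operatorname{opt}_r(f)=\inf_{g\in\mathcal S_r}\|f-g\|.\tag{2}$$

We first solve (2) when $f$ is a given system, and return to samples in Corollary 1. Running time counts exact arithmetic operations and polynomial root computations. The latter provide eigendecompositions and spectral factorizations.

We use two classical results. In both, $\varphi$ is a rational function with no poles on the circle.

**Fact 1 (Adamjan et al., 1971; see Peller, 2003, Ch. 4).** For $k\ge0$, the minimum of $\|\varphi-h\|_\infty$ over $h\in\mathcal S_k+H^\infty$ equals $\sigma_{k+1}(\Gamma_\varphi)$. The minimizer is unique. It is $h=\varphi-(\Gamma_\varphi\xi)/\xi$, where $\xi$ is a right singular vector for $\sigma_{k+1}$.

**Fact 2 (Bonsall, 1984).** There is an absolute constant $\beta$ such that $\|\Gamma_\varphi\|\le\beta\sup_{a\in\mathbb D}\|\Gamma_\varphi k_a\|$.

### 2.2 SPORT for Problem (2)

Our method is the *Shrink-and-Prune Order Reduction Technique* (SPORT). It measures progress by the soft rank of a matrix $Z\succeq0$,
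$$\Phi(Z)=\sum_i\min\{\sigma_i(Z),1\}=\min_{0\preceq Q\preceq I}\big[\operatorname{tr}(QZ)+\operatorname{tr}(I-Q)\big].$$
The second form shows that $\Phi$ is concave and monotone, and the minimizing $Q$ is a supergradient. Below, "maximize" always means to within additive error $1/4$.

SPORT uses three operators. In each, $K$, $M$ and the degree $n$ refer to the first argument $f$. If $f=0$, the operator returns $0$.

**Definition 2.1 (Truncation).** Let $\Delta>0$, and let $(o_l)$ be finitely many symbols with $\sum_l\|o_l\|^2\le\Delta^2$. The operator $\mathrm{Trunc}(f,(o_l),\Delta)$ proceeds as follows.

1. Let $t$ be the number of eigenvalues of $\sum_lM(o_l)M(o_l)^*$ that are at least $1$.
2. By Fejér–Riesz factorization, find $o$ such that $o$ and $1/o$ are symbols and $|o|^2=\Delta^2+\sum_l|o_l|^2$ on the circle.
3. Compute the minimizer $h$ in Fact 1 for $\varphi=f/o$ and $k=n-t$.
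4. List the poles $a\in\mathbb D$ of $h$ with multiplicity, and discard those with $1-|a|<\gamma(f)/(8n^2)$.
5. Return the orthogonal projection of $f$ onto the systems whose poles are among those that remain.

The next operator uses a finite set $\mathcal N\subset\mathbb D$. For each power of two $s\in(\gamma(f)/2,1]$, it contains the points of $\frac{s}{4n}(\mathbb Z+i\mathbb Z)\cap\mathbb D$ within distance $3s$ of a pole of $f$. Thus $|\mathcal N|=O(n^3\log(2/\gamma(f)))$.

**Definition 2.2 (Shrinking).** The operator $\mathrm{Shrink}(f,\Delta)$ maximizes $\Phi(Z)$ over
$$Z=36\beta^2\Delta^2\sum_{a\in\mathcal N}M(k_a)Y_aM(k_a)^*,\qquad Y_a\succeq0,\quad\sum_a\operatorname{tr}Y_a\le1.\tag{3}$$
If $\Phi(Z)<1/2$, it returns $f$. Otherwise it diagonalizes the $Y_a$ to write $Z=\sum_l\pi_lw_lw_l^*$, where $w_l=6\beta\Delta M(k_{a_l})y_l$, $\|y_l\|=1$, $\pi_l\ge0$ and $\sum_l\pi_l\le1$. It computes new weights $\pi'_l$ by Lemma 3 of the appendix, and returns
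$$\mathrm{Trunc}\big(f,\,(24\beta\Delta\sqrt{\pi'_l}\,k_{a_l})_l,\,24\beta\Delta\big).$$

For a system $g$ of degree at most $n$, let $\Pi_g$ project $K$ onto $E_g=K\cap B_gH^2$. By Definition 1.1, there is a nonzero symbol $\omega$ with
$$E_g=\{q\omega:\ q\text{ a polynomial of degree}<n-\deg g\}.\tag{4}$$
In particular, $\Pi_g$ has rank $n-\deg g$.

**Definition 2.3 (Pruning).** Fix an orthonormal basis $x_1,\dots,x_n$ of $K$. The operator $\mathrm{Prune}(f,g,\Delta)$ maximizes $\Phi(\Pi_gZ\Pi_g)$ over
$$Z=2\Delta^2\sum_{i,j}Y_{ij}M(x_i)M(x_j)^*,\qquad Y\succeq0,\quad\operatorname{tr}Y\le1.\tag{5}$$
It writes $Y=\sum_lc_lc_l^*$ and sets $o_l=2\Delta\sum_i(c_l)_ix_i$, so that $\sum_lM(o_l)M(o_l)^*=2Z$. It returns $\mathrm{Trunc}(f,(o_l),2\Delta)$.

> **Algorithm 1: SPORT**
>
> **Input:** a system $f$ of degree $n$, an order $r<n$, and a tolerance $\varepsilon\ge0$.
>
> **Parameters:** $J=355$ and $\Lambda=1+336\beta$.
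>
> 1. Set $\hat g=0$ and $\Delta=\|f\|$.
> 2. If $\|f-\hat g\|\le\varepsilon$, output $\hat g$. Otherwise halve $\Delta$ and set $g^{(0)}=f$.
> 3. Repeat the following round at most $\lfloor\log_2n\rfloor+2$ times.
>    - For $i=1,\dots,2J$, set $g^{(i)}=\mathrm{Shrink}(g^{(i-1)},28\Lambda^{i-1}\Delta)$.
>    - If $\deg g^{(2J)}\le r$, set $\hat g=g^{(2J)}$ and go to Step 2.
>    - Set $g^{(0)}=\mathrm{Prune}(f,g^{(J)},\Delta)$.
> 4. Output $\hat g$.

Shrinking removes a fixed fraction of the surplus states and multiplies the error by a constant. Used alone, it would need about $\log n$ calls and would give a polynomial ratio. Pruning resets the error to $4\Delta$ after every constant number of calls.

## 3 Theoretical Analysis of SPORT

We begin by showing that approximants and symbols determine each other.

**Proposition 1.** *Let $f$ be a system of degree $n\ge1$.*

*(a) Let $g\in\mathcal S_n$ and $o_g=B_fB_g(f-g)$. Then $o_g$ is a symbol, $\|o_g\|=\|f-g\|$, and $\Pi_g\preceq M(o_g)M(o_g)^*$. Moreover, each $x\in E_g$ equals $T_p^{-1}P\mu$ for a symbol $\mu$ with $|\mu|=|f-g|\,|x|$ on the circle.*

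*(b) The output $g$ of $\mathrm{Trunc}(f,(o_l),\Delta)$ satisfies*
$$\deg g\le n-t,\qquad\|f-g\|\le2\Delta,\qquad\gamma(g)\ge\gamma(f)/(8n^2).$$

*Proof.* (a) The function $o_g=B_gp-B_f(B_gg)$ is a symbol with modulus $|f-g|$ on the circle. Take $x\in E_g$, and put $y=x/B_g\in H^2$ and $\mu=o_gy$. Then $\mu-px\in B_fH^2$, so
$$T_px=P\mu=T_{o_g}Py.$$
This proves the last claim. It also gives $x=M(o_g)Py$ with $\|Py\|\le\|x\|$. Hence $\Pi_g=M(o_g)W$ for a contraction $W$, and $\Pi_g=\Pi_g\Pi_g^*\preceq M(o_g)M(o_g)^*$.

(b) If $t=0$, the output is $f$, so let $t\ge1$. The symbols $\phi_l=o_l/o$ satisfy $\sum_l|\phi_l|^2\le1$ on the circle. Since $T_{\phi_l}^*x=P(\bar\phi_lx)$, we get $\sum_lT_{\phi_l}T_{\phi_l}^*\preceq I$. As $M(o_l)=M(o)T_{\phi_l}$,
$$\sum_lM(o_l)M(o_l)^*\preceq M(o)M(o)^*.$$
Thus $\sigma_t(M(o))\ge1$, and the inverse $M(o)^{-1}=T_{p/o}$ has $\sigma_{n-t+1}\le1$.

For $y\in H^2$ we have $Py=B_fP_-(\bar B_fy)$. Hence $\Gamma_{f/o}=\bar B_fT_{p/o}P$, and $\sigma_{n-t+1}(\Gamma_{f/o})\le1$. By Fact 1, $|f-oh|\le|o|$ on the circle.

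For a finite Blaschke product $B$, put $\delta(B)=\|P_-(Bf)\|$. This is the distance from $f$ to $H^2_-\cap\bar BH^2$, the space of systems with poles among the zeros of $B$. Let the zeros of $B$ be the at most $n-t$ poles of $h$ in $\mathbb D$. Then $Boh\in H^\infty$, so
$$\delta(B)\le\|f-oh\|\le\|o\|\le\sqrt2\,\Delta.$$

It remains to bound the cost of discarding a zero $a$. Write $B=b_aB'$ and $e=P_-(B'f)=\sum_{j\ge1}e_jz^{-j}$. Then $\delta(B)=\|P_-(b_ae)\|$ is the distance from $e$ to the span of $1/(z-a)$. Therefore
$$\delta(B)^2=\|e\|^2-(1-|a|^2)\Big|\sum_je_j\bar a^{\,j-1}\Big|^2.$$
By the maximum principle, the sum has modulus at most $\|e\|_\infty$. Since $B_fe=P(B'p)\in K$, inequality (1) applies to $e$. For a discarded zero this gives $\delta(B)^2\ge(1-\frac1{2n})\delta(B')^2$. At most $n$ zeros are discarded, so $\delta^2$ at most doubles. ∎

The next lemma is the structural fact behind shrinking. The space $E_g$ contains many orthonormal functions that behave as if their supports were disjoint.

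**Lemma 1.** *Let $\omega$ be a nonzero symbol, $d\ge1$, and $E=\{q\omega:\deg q<d\}$. There are $m\ge d/3$ orthonormal functions $v_1,\dots,v_m\in E$ such that, for every $e\in L^2$,*
$$\sum_{j=1}^m\|ev_j\|_1^2\le9\|e\|^2.$$

*Proof.* For $d=1$ this is Cauchy–Schwarz, so let $d\ge2$. Multiplication by $z$ maps $E_0=\{q\omega:\deg q<d-1\}$ isometrically into $E$. Extend it to a unitary $U$ on $E$. Take an orthogonal eigenbasis $\psi_1,\dots,\psi_d$ of $U$, with eigenvalues $\zeta_j=e^{i\theta_j}$.

The map $x\mapsto zx-Ux$ vanishes on $E_0$, so its range is spanned by one function $\Psi$. It sends $\psi_j$ to $(z-\zeta_j)\psi_j\ne0$. After rescaling,
$$\psi_j=\frac{\Psi}{z-\zeta_j}.$$
The $\zeta_j$ are therefore distinct. Order them so that $\theta_1<\dots<\theta_d<\theta_1+2\pi$.

For $j\le m=\lfloor d/2\rfloor$, let $v_j$ be a unit multiple of
$$\psi_{2j-1}-\psi_{2j}=\frac{(\zeta_{2j-1}-\zeta_{2j})\Psi}{(z-\zeta_{2j-1})(z-\zeta_{2j})}.$$
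These functions are orthonormal. At $z=e^{i\theta}$, the denominator is a constant multiple of
$$z\,\sin\frac{\theta-\theta_{2j-1}}2\,\sin\frac{\theta-\theta_{2j}}2.$$
The product of sines is negative exactly on the arc $I_j=(\theta_{2j-1},\theta_{2j})$, and these arcs are disjoint.

Put $\chi=\Psi/(z|\Psi|)$, which does not depend on $j$. We can choose the constant phase of each $v_j$ so that $v_j=|v_j|\,\chi\,(1-2\cdot\mathbf 1_{I_j})$ almost everywhere. Then
$$\|ev_j\|_1=\langle v_j,|e|\chi\rangle+2\int_{I_j}|e||v_j|\le|\langle v_j,|e|\chi\rangle|+2\|e\mathbf 1_{I_j}\|.$$
As sequences in $j$, the two terms have $\ell^2$ norms at most $\|e\|$ and $2\|e\|$, by Bessel's inequality and disjointness. ∎

Our main result is the following.

**Theorem 1.** *There is an absolute constant $C$ with this property. For every system $f$ of degree $n$, every $0\le r<n$ and every $\varepsilon\ge0$, SPORT outputs a system $\hat g$ with*
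$$\deg\hat g\le r\qquad\text{and}\qquad\|f-\hat g\|\le\max\{C\operatorname{opt}_r(f),\,\varepsilon\}.$$
*Its running time is polynomial in*
$$n,\qquad\log\frac2{\gamma(f)},\qquad\log\Big(2+\frac{\|f\|}{\max\{\operatorname{opt}_r(f),\varepsilon\}}\Big).$$

*Proof.* The argument has three steps, which Appendix A carries out in full.

1. Lemmas 2 and 3 show that the functions of Lemma 1 give a good feasible point of (3), and that any feasible point can be rounded. Lemma 4 concludes that Shrink removes a $1/256$ fraction of the surplus states.
2. Lemma 5 shows that if Prune restores many states, then $f$ has a good approximant with substantially fewer than $r$ states.
3. In that case, $J$ more calls to Shrink reach order $r$. Otherwise Prune halves the surplus of the round and resets the error. ∎

**Remark 1.** One may take $\varepsilon=0$. Indeed, (1) gives $\|T_o\|\le\sqrt{2n/\gamma(f)}\,\|o\|$, so Proposition 1(a) implies
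$$\operatorname{opt}_r(f)\ge\sigma_n(\Gamma_f)\sqrt{\gamma(f)/(2n)}>0.$$
The stability margin and the conditioning thus affect only the running time, and only through their logarithms.

**Remark 2.** If $f$ has real coefficients, the output can be made real at the cost of a factor $3$. Apply Trunc to the two symbols $o_{\hat g}(z)$ and $\overline{o_{\hat g}(\bar z)}$, with $\Delta=\sqrt2\|f-\hat g\|$. By Proposition 1, the result has degree at most $r$ and error at most $3\|f-\hat g\|$. The factor $o$ can be chosen with real coefficients. By uniqueness in Fact 1, the poles of $h$ are then closed under conjugation, so the result is real.

We now return to the model of §2.1. Let $L_r$ be the infimum of the risk over real systems in $\mathcal S_r$.

**Corollary 1.** *Suppose that $\sum_{j>n}f_j^2\le\varepsilon^2$ and that $\mathbb E\,y^2u_j^2\le V$ for $j\le n$. Given $\lceil nV/(\eta\varepsilon^2)\rceil$ independent samples of $(y,u_1,\dots,u_n)$, one can compute in polynomial time a real $\hat g\in\mathcal S_r$ such that, with probability at least $1-\eta$,*
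$$L(\hat g)-L_\infty\le C'(L_r-L_\infty+\varepsilon^2).$$
*Here $C'$ is an absolute constant.*

*Proof.* For $j\le n$, let $\hat f_j$ be the sample mean of $yu_j$, and put $\hat f=\sum_{j\le n}\hat f_jz^{-j}$. Then $\mathbb E\sum_{j\le n}(\hat f_j-f_j)^2\le\eta\varepsilon^2$. By Markov's inequality, $\|\hat f-f\|\le2\varepsilon$ with probability at least $1-\eta$.

The system $\hat f$ has degree at most $n$ and $\gamma(\hat f)=1$. If its degree is at most $r$, return it. Otherwise apply Theorem 1 and Remark 2. Since $\operatorname{opt}_r(\hat f)\le\operatorname{opt}_r(f)+2\varepsilon$,
$$\|f-\hat g\|\le3C\operatorname{opt}_r(f)+(6C+2)\varepsilon.$$
Square this and use $\operatorname{opt}_r(f)^2\le L_r-L_\infty$. ∎

Several ingredients come from earlier work. Apart from its control of the poles, Proposition 1 is a finite-dimensional form of the $L^2$ Hankel theory of Baratchart and Seyfert (2002), which characterizes the optimum but leaves a non-convex search. Steps 2 and 3 of Trunc are the frequency-weighted approximation of Latham and Anderson (1985). The eigenbasis in Lemma 1 is the construction of Clark (1972). Lemma 2 uses a resolvent argument of Davies and Simon (2006), and Lemma 3 is a weak form of restricted invertibility (Bourgain and Tzafriri, 1987). Alternating greedy steps with pruning is familiar from sparse recovery (Needell and Tropp, 2009). The new parts are the $L^1$ estimate of Lemma 1, the shrinking guarantee built on it, and the dichotomy of Lemma 5.

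## 4 Discussion

We have shown that $H_2$ order reduction can be approximated within a constant factor in polynomial time without adding any states. The same holds for proper agnostic learning under white inputs.

The result has three limits. First, the constant $C=8(1+336\beta)^{710}$ is enormous. It settles the qualitative question but does not give a practical guarantee, and we do not know whether every ratio above $1$ is attainable. Second, we work in exact arithmetic and have not analyzed rounding errors. Third, Lemma 1 uses the fact that $E_0$ has codimension one, which is special to a single input and output. Matrix-valued systems would need a replacement for this step.

## Appendix A: Proof of Theorem 1

We analyze Shrink in §A.1 and Prune in §A.2, and combine them in §A.3. We write $x_+=\max\{x,0\}$. We use interlacing in the following form: if a compression of $Z\succeq0$ has $t$ eigenvalues at least $c$, then so does $Z$.

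### A.1 The Analysis of Shrink

The first lemma expresses the projection of any symbol through the kernels $k_a$ with $a\in\mathcal N$.

**Lemma 2.** *For every symbol $\mu$,*
$$P\mu\in2\beta\|\mu\|_1\cdot\operatorname{conv}\{T_{k_a}y:\ a\in\mathcal N,\ y\in K,\ \|y\|\le1\}.$$

*Proof.* The convex hull is compact, and its support function at $x\in K$ is $\max_{a\in\mathcal N}\|T_{k_a}^*x\|$. So it suffices to prove
$$|\langle\mu,x\rangle|\le2\beta\|\mu\|_1\max_{a\in\mathcal N}\|T_{k_a}^*x\|\qquad(x\in K).\tag{6}$$

Put $\varphi=\bar z\bar x$. For $h_1,h_2\in H^2$,
$$\langle\Gamma_\varphi h_1,\bar z\bar h_2\rangle=\langle h_1h_2,x\rangle.$$
Taking $h_1=k_a$ and the supremum over unit $h_2$ gives $\|\Gamma_\varphi k_a\|=\|T_{k_a}^*x\|$. By Riesz factorization, $\mu=h_1h_2$ with $\|h_1\|\|h_2\|=\|\mu\|_1$. Fact 2 now yields
$$|\langle\mu,x\rangle|\le\|\Gamma_\varphi\|\,\|\mu\|_1\le\beta\|\mu\|_1\sup_{a\in\mathbb D}\|T_{k_a}^*x\|.$$

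We must replace $\mathbb D$ by $\mathcal N$. Fix $a\in\mathbb D$, and let $s$ be the power of two with $s\le\min_i|1-\bar a\lambda_i|<2s$. Then $s\in(\gamma(f)/2,1]$. Round the real and imaginary parts of $a$ toward zero to multiples of $s/(4n)$, and call the result $a'$. We have $|a'|\le|a|$ and $|a-a'|\le s/(2n)$. Since $|a-\lambda_i|\le|1-\bar a\lambda_i|$, the point $a'$ is within $3s$ of a pole. Hence $a'\in\mathcal N$.

Let $R=(I-\bar aT_z)^{-1}$. As $T_z$ is a contraction,
$$R+R^*=R(2I-\bar aT_z-aT_z^*)R^*\succeq0.$$
In a Schur basis of $T_z$, the matrix $R$ is upper triangular, with diagonal entries of modulus at most $1/s$. Its entries above the diagonal equal those of $R+R^*$, so they have modulus at most $2/s$. Thus $\|R\|\le2n/s$. It follows that
$$T_{k_{a'}}^{-1}T_{k_a}=\sqrt{\frac{1-|a|^2}{1-|a'|^2}}\ \Big(I+\overline{(a-a')}\,T_zR\Big)$$
has norm at most $2$. Therefore $\|T_{k_a}^*x\|\le2\|T_{k_{a'}}^*x\|$, which proves (6). ∎

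Soft rank can come from many tiny eigenvalues. For an average of rank-one matrices, reweighting converts it into large eigenvalues.

**Lemma 3.** *Let $Z=\sum_l\pi_lw_lw_l^*$ with $\pi_l\ge0$ and $\sum_l\pi_l\le1$, and suppose that $m=\Phi(Z)\ge1/2$. One can compute in polynomial time weights $\pi'_l\ge0$ with $\sum_l\pi'_l\le1$ such that $Z'=\sum_l\pi'_lw_lw_l^*$ has at least $m/64$ eigenvalues that are at least $1/16$.*

*Proof.* If $Z$ has at least $m/2$ eigenvalues that are at least $1$, take $\pi'=\pi$. Otherwise let $Q$ be the spectral projection of $Z$ for the eigenvalues below $1$. Then $QZQ\preceq I$ and $\operatorname{tr}(QZQ)\ge m/2$.

Call $l$ heavy if $\|Qw_l\|^2\ge m/4$. The other indices contribute at most $m/4$ to this trace, so the heavy ones contribute at least $m/4$. For heavy $l$, put $\nu_l=Qw_l/\|Qw_l\|$. If a heavy index is drawn with probability proportional to $\pi_l\|Qw_l\|^2$, then
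$$\mathbb E\,\nu_l\nu_l^*\preceq\frac4mI.$$

Let $s=\lceil m/32\rceil$. Choose heavy indices $l_1,\dots,l_s$ in turn, allowing repetition, with $l_j$ minimizing $\sum_{i<j}|\langle\nu_{l_i},\nu_{l_j}\rangle|^2$. By averaging, this minimum is at most $4(j-1)/m$. The Gram matrix $G$ of the chosen vectors therefore satisfies
$$\|G-I\|_F^2\le\frac{4s(s-1)}m\le\frac s8.$$
So at least $s/2\ge m/64$ eigenvalues of $G$ are at least $1/2$.

Let $\pi'$ be the empirical distribution of $l_1,\dots,l_s$. Then
$$QZ'Q\succeq\frac m{4s}\sum_j\nu_{l_j}\nu_{l_j}^*.$$
Since $m\ge1/2$, we have $s\le2m$, so $m/(4s)\ge1/8$. Interlacing finishes the proof. ∎

**Lemma 4.** *The output $g$ of $\mathrm{Shrink}(f,\Delta)$ satisfies $\deg g\le\deg f$ and $\|f-g\|\le48\beta\Delta$. For every $k\ge0$ with $\operatorname{opt}_k(f)<\Delta$,*
$$(\deg g-k)_+\le\frac{255}{256}(\deg f-k)_+.$$

*Proof.* The first two claims follow from Proposition 1(b). For the third we may assume $k<\deg f$. Choose $g_*\in\mathcal S_k$ such that $e=f-g_*$ has $\|e\|\le\Delta$. Put $d=\deg f-\deg g_*\ge\deg f-k$.

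By (4), Lemma 1 applies to $E_{g_*}$. It gives $m\ge d/3$ orthonormal functions $v_j$. Put $\rho_j=2\beta\|ev_j\|_1$, so that $\sum_j\rho_j^2\le36\beta^2\Delta^2$.

By Proposition 1(a) and Lemma 2, each $v_j$ is $\rho_j$ times a convex combination of vectors $M(k_a)y$ with $a\in\mathcal N$ and $\|y\|\le1$. By Jensen's inequality, $v_jv_j^*$ is dominated by $\rho_j^2$ times the same combination of the matrices $M(k_a)yy^*M(k_a)^*$. Summing over $j$ shows that some $Z$ feasible in (3) dominates the rank-$m$ projection $\sum_jv_jv_j^*$.

The maximum of (3) is therefore at least $m\ge1$. The computed $Z$ has
$$\Phi(Z)\ge m-\tfrac14\ge\tfrac34m\ge\max\{\tfrac34,\tfrac d4\}.$$
Let $o_l=24\beta\Delta\sqrt{\pi'_l}\,k_{a_l}$ be the symbols passed to Trunc. Since $y_ly_l^*\preceq I$,
$$\sum_lM(o_l)M(o_l)^*\succeq16\sum_l\pi'_lw_lw_l^*.$$
By Lemma 3, this matrix has at least $d/256$ eigenvalues that are at least $1$. Proposition 1(b) gives $\deg g\le\deg f-d/256$. ∎

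### A.2 The Analysis of Prune

The error after pruning does not depend on the error of its input $g$. The price is a possible increase in degree, and such an increase certifies that orders below $r$ are also within reach.

**Lemma 5.** *Let $\deg g\le n=\deg f$. The output $g^+$ of $\mathrm{Prune}(f,g,\Delta)$ satisfies $\|f-g^+\|\le4\Delta$. If $r<n$ and $\operatorname{opt}_r(f)<\Delta$, there is an integer $0\le j\le r$ such that*
$$\deg g^+\le\deg g+2j\qquad\text{and}\qquad\operatorname{opt}_{r-j}(f)\le4(\Delta+\|f-g\|).$$

*Proof.* The error bound follows from Proposition 1(b). Choose $g_*\in\mathcal S_r$ with $\|f-g_*\|\le\Delta$. Consider the compression of $\Pi_{g_*}$ to $E_g$. Let $F\subseteq E_g$ be its spectral subspace for the eigenvalues below $1/2$, and put $j=\dim F$.

*The bound on the degree.* Let $c$ be the coordinate vector of $Po_{g_*}/\Delta$ in the basis $(x_i)$. Then $Y=cc^*$ is feasible in (5), and Proposition 1(a) gives
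$$Z=2M(o_{g_*})M(o_{g_*})^*\succeq2\Pi_{g_*}.$$
So the maximum in Definition 2.3 is at least $\dim E_g-j$. For the computed $Z$,
$$\Phi(\Pi_gZ\Pi_g)\ge\dim E_g-j-\tfrac14.$$
Each eigenvalue below $1/2$ of the compression of $Z$ to $E_g$ contributes more than $1/2$ to $\dim E_g-\Phi(\Pi_gZ\Pi_g)$. Hence there are at most $2j$ of them. By interlacing, $2Z$ has at least $n-\deg g-2j$ eigenvalues that are at least $1$. Proposition 1(b) gives $\deg g^+\le\deg g+2j$.

*The bound on the optimum.* Let the columns of $W_1$ and $W_2$ be orthonormal bases of $E_{g_*}$ and $F$, and put $W=[W_1\ W_2]$. By the definition of $F$, we have $\|W_1^*W_2\|\le1/\sqrt2$. Thus
$$W^*W\succeq(1-1/\sqrt2)I\succeq\tfrac14I.$$
The matrix $W$ has at least $n-r+j$ columns, and they are linearly independent, so $j\le r$. By Proposition 1(a),
$$4WW^*\preceq4(\Pi_{g_*}+\Pi_g)\preceq M(2o_{g_*})M(2o_{g_*})^*+M(2o_g)M(2o_g)^*.$$
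The right side therefore has at least $n-r+j$ eigenvalues that are at least $1$. Apply Proposition 1(b) to the symbols $2o_{g_*}$ and $2o_g$, with parameter $2(\Delta+\|f-g\|)$. This gives a system of degree at most $r-j$ within distance $4(\Delta+\|f-g\|)$ of $f$. ∎

### A.3 The Error and Running Time of SPORT

Put $\Delta_i=4\Lambda^i\Delta$ and $C=8\Lambda^{2J}$. Every round starts with $\|f-g^{(0)}\|\le\Delta_0$, either because $g^{(0)}=f$ or by Lemma 5. The $i$th call to Shrink has parameter $7\Delta_{i-1}$. Since $\Lambda=1+7\cdot48\beta$, Lemma 4 gives, for any $\Delta$,
$$\|f-g^{(i)}\|\le\Delta_i\qquad(0\le i\le2J).\tag{7}$$

**Lemma 6.** *If $\operatorname{opt}_r(f)<\Delta$, then some round of Step 3 has $\deg g^{(2J)}\le r$.*

*Proof.* Consider a round with surplus $d=(\deg g^{(0)}-r)_+$. By (7),
$$\operatorname{opt}_r(g^{(i-1)})<\Delta+\Delta_{i-1}<7\Delta_{i-1}.$$
Since $(255/256)^J\le1/4$, Lemma 4 with $k=r$ gives
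$$(\deg g^{(J)}-r)_+\le d/4.$$

Let $j$ be the integer that Lemma 5 provides for $g=g^{(J)}$. Then $\operatorname{opt}_{r-j}(f)\le4(\Delta+\Delta_J)\le5\Delta_J$. For $i>J$, it follows that
$$\operatorname{opt}_{r-j}(g^{(i-1)})\le6\Delta_{i-1}<7\Delta_{i-1}.$$
Lemma 4 with $k=r-j$ thus applies to the last $J$ calls, and yields
$$\deg g^{(2J)}-(r-j)\le\frac14\Big(\frac d4+j\Big).$$

If $j\ge d/12$, the right side is at most $j$, and the round succeeds. This includes the case $d=0$. If $j<d/12$, Lemma 5 bounds the surplus of the next round by $d/4+2j<d/2$.

The surplus is an integer and is at most $n$ at the start. After $\lfloor\log_2n\rfloor+1$ unsuccessful rounds it is zero, so the next round succeeds. ∎

*Error.* Whenever Step 2 begins, $\deg\hat g\le r$ and $\|f-\hat g\|\le C\Delta/2$. This is clear at the start, and follows from (7) afterwards. An output in Step 2 has error at most $\varepsilon$. If Step 4 is reached, Lemma 6 shows that the current $\Delta$ is at most $\operatorname{opt}_r(f)$. The previous value was $2\Delta$, so
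$$\|f-\hat g\|\le C\Delta\le C\operatorname{opt}_r(f).$$

*Running time.* Step 2 halves $\Delta$ only when
$$\max\{\operatorname{opt}_r(f),\varepsilon\}\le\|f-\hat g\|\le C\Delta/2.$$
The number of halvings is therefore at most a constant times the last logarithm in Theorem 1. Each halving is followed by $O(\log n)$ calls to Shrink and Prune.

Prune always truncates the original $f$. So every intermediate system comes from $f$ through a chain of at most $2J+1$ calls to Trunc. It has degree at most $n$ and margin at least $\gamma(f)/(8n^2)^{2J+1}$. All sets $\mathcal N$ thus have size $O(n^3\log(2n/\gamma(f)))$, and all rational functions that occur have polynomial degree.

Programs (3) and (5) maximize a concave function with values in $[0,n]$. Their feasible set consists of the block diagonal positive semidefinite matrices of trace at most one, in polynomial dimension. This set lies in the unit ball and contains a ball of inverse polynomial radius. Separating hyperplanes and supergradients come from eigendecompositions.

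In dimension $D$, the ellipsoid method reaches accuracy $\tau$ in $O(D^2\log(\kappa H/\tau))$ steps, where $H$ bounds the objective and $\kappa$ is the ratio of the two radii (Bubeck, 2015, Theorem 2.4). Accuracy $1/4$ therefore takes polynomial time, whatever the conditioning of the matrices $M(\cdot)$. All remaining steps are linear algebra and root computations of polynomial size. This completes the proof of Theorem 1. ∎
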